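\documentclass[a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}

\title{An elementary proof of the uniform convergence rate\\ for Kendall's $\tau$ function, with a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhong, Liu, Li and Zhang (2021) state that the sample Kendall's $\tau$ function of $N$ smooth random curves converges uniformly at rate $N^{-1/2}$. Without a further hypothesis this statement is false: the error can be of order at least $1/\log N$ even when every derivative of the curves has a deterministic bound. We give a short proof of a corrected theorem, based on the variance of a scalar U-statistic. One inequality yields the rate in $L^2$ and in operator norm for every distribution. It also yields the uniform rate when the derivative of the normalized difference of two curves has a moment of order $p>2$. The threshold is sharp: a separate argument covers $p=2$, and all moments of order $p<2$ together do not suffice.
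\end{abstract}

\section{Introduction}

Functional principal component analysis (FPCA) describes a sample of curves through the leading eigenfunctions of an estimated kernel; see \citet{hsing} for a general account. For heavy-tailed data, the covariance kernel is often replaced by one built from normalized curves. \citet{gervini} studied spherical principal components, and \citet{boente} derived the limit law of the spatial sign covariance operator. \citet{hanliu} worked with normalized differences of pairs of vectors. The functional version of their matrix is the Kendall's $\tau$ function $K$ of \citet{zhongA,zhongB}, also called the pairwise spatial sign operator \citep{wang}.

The main result of \citet{zhongA}, their Theorem 1, asserts that the estimate $\wh K$ based on $N$ copies of a smooth random function satisfies
\begin{align}\label{claim}
\sup_{s,t\in\mathcal T}|\wh K(s,t)-K(s,t)|=O_p(N^{-1/2}).
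\end{align}
(We refer throughout to the arXiv text of February 2021.) Its proof combines the Hoeffding decomposition, a Bernstein inequality in Hilbert space, and an exponential inequality for degenerate U-statistics adapted from \citet{sriperumbudur}. This gives a bound in $L^2$. The last step then bounds the supremum of a kernel by its $L^2$ norm, which is valid for the operator norm but not for the supremum. The gap cannot be closed, because \eqref{claim} is false in the stated generality. We therefore do not prove the statement as printed. Our goal is a simple proof under an added hypothesis that is close to the weakest of its kind.

Related results use heavier tools. \citet{chakraborty} give Gaussian approximations for Hilbert-valued U-statistics, but these concern the Hilbert norm. For the ordinary sample covariance, uniform rates follow from the central limit theorem of \citet{jain} when the paths have a H\"older constant with four moments; see \citet[Example 5]{holzmann}. Applying that theorem to $\wh K$ would also require a reduction to independent summands. We know of no earlier correction of \eqref{claim}.

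In this paper, we bound the variance of each cosine coefficient of $\wh K$ and add these bounds with weights. Constant weights give the $L^2$ rate, and polynomial weights give \eqref{claim}. The proof needs no Hoeffding decomposition, concentration inequality or limit theorem. Both ingredients are classical. The variance count is due to \citet{hoeffding48}, and we claim no novelty for the $L^2$ bound. The passage to the supremum is the usual Cauchy--Schwarz proof of absolute convergence of Fourier series \citep[Chapter VI]{zygmund}, that is, of the Sobolev embedding. What we add is their application to $\wh K$, where the normalization lowers the number of moments needed from four to anything above two, together with the determination of the exact threshold.

Section \ref{method} fixes the notation and states the results. Section \ref{counter} presents the counterexamples, and Section \ref{discussion} concludes. All proofs are in the Appendix, starting with the main one, which depends on none of the others.

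\section{Methodology}\label{method}

\subsection{Kendall's $\tau$ function}

An affine change of time multiplies $K$ and $\wh K$ by the same constant, so we take $\mathcal T=[0,1]$. On $\mathcal T$ and on $\mathcal T^2$, we write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_\infty$ for the supremum norm. Let $X$ and $\wt X$ be independent, identically distributed random elements of $L^2(\mathcal T)$, and put
\begin{align*}
S=\frac{X-\wt X}{\|X-\wt X\|},\qquad K(s,t)=E\{S(s)S(t)\},
\end{align*}
with $S=0$ if $X=\wt X$. Since $\|S\|\le1$, the kernel $K$ always exists as an element of $L^2(\mathcal T^2)$. When $X$ has $C^1$ paths, we measure the roughness of $S$ by
\begin{align*}
R=(1+\|S'\|^2)^{1/2}.
\end{align*}

\subsection{Estimation}

Let $X_1,\ldots,X_N$, $N\ge2$, be fully observed independent copies of $X$, and let $S_{ij}$ be formed from $X_i-X_j$ as $S$ is from $X-\wt X$. The estimate is
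\begin{align*}
\wh K(s,t)=\binom N2^{-1}\sum_{i<j}S_{ij}(s)S_{ij}(t).
\end{align*}
Denote the eigenvalues of the integral operators $K$ and $\wh K$, in decreasing order, by $\lambda_k^\star$ and $\wh\lambda_k^\star$. Let $\psi_k$ and $\wh\psi_k$ be corresponding unit eigenfunctions, with signs chosen so that $\langle\wh\psi_k,\psi_k\rangle\ge0$.

\subsection{Theoretical results}

Write $\zeta(a)=\sum_{k\ge1}k^{-a}$. Our main result is the following.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] For every distribution of $X$ in $L^2(\mathcal T)$, we have $E\|\wh K-K\|^2\le 4/N$.
\item[(ii)] If $X$ has $C^1$ paths and $ER^p<\infty$ for some $p\in(2,4]$, then $K$ is continuous and
\begin{align*}
E\|\wh K-K\|_\infty^2\le\frac{16\,\zeta(p/2)^2\,ER^p}{N}.
\end{align*}
In particular, \eqref{claim} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
The $L^2$ norm of a kernel dominates its operator norm. Hence part (i) gives, with no assumption, the two rates that the argument of \citet{zhongA} does establish.
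\end{remark}

The borderline exponent is not reached by this proof, since $\zeta(1)=\infty$. We settle it by a comparison with Brownian motion.

\begin{theorem}\label{endpoint}
If $X$ has $C^1$ paths and $ER^2<\infty$, then $K$ is continuous and $E\|\wh K-K\|_\infty\le C(ER^2/N)^{1/2}$ for an absolute constant $C$.
\end{theorem}

The next result translates the moment condition into familiar assumptions.

\begin{proposition}\label{sufficient}
Suppose that $X$ has $C^1$ paths.
\begin{enumerate}
\item[(a)] If $X-\wt X$ lies in a fixed finite-dimensional subspace of $C^1(\mathcal T)$, then $R$ is bounded.
\item[(b)] If the paths are $C^4$ with $E\|X^{(4)}\|^2<\infty$, and $\langle X,f\rangle$ has a bounded density for one unit vector $f\in L^2(\mathcal T)$, then $ER^{5/2}<\infty$.
\item[(c)] If, for some $m\ge1$, the paths are $C^m$ and $K$ is everywhere finite and belongs to $C^{2m}(\mathcal T^2)$, then $ER^{2m}<\infty$.
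\end{enumerate}
\end{proposition}

\begin{remark}
Part (a) covers the underlying curves in all simulations of \citet{zhongA}. Part (b) is a precise version of their setting of smooth, continuously distributed data: one principal component score with a bounded density is enough, and no independence, symmetry or fourth moment is required. By part (c), Theorem \ref{main} also applies whenever both the paths and $K$ are smooth. Theorem \ref{endpoint} needs only $K\in C^2$, which is Assumption 3 of the companion paper \citep{zhongB}.
\end{remark}

The rate passes to the eigenfunctions by a standard perturbation argument; see \citet{lihsing} and \citet[Proposition 1]{holzmann}.

\begin{corollary}\label{eigen}
Under the assumptions of Theorem \ref{main}(ii) or Theorem \ref{endpoint}, if $\lambda_k^\star$ is positive and simple, then $\|\wh\psi_k-\psi_k\|_\infty=O_p(N^{-1/2})$.
\end{corollary}

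This is the conclusion of Theorem 2 of \citet{zhongA} whenever $\psi_k$ is also the $k$-th eigenfunction of the covariance. That identification is their Lemma 1, which we neither use nor assert.

\section{Counterexamples}\label{counter}

In this section, we show that an added hypothesis is needed and that the exponent two cannot be lowered. The idea is that $\wh K$ vanishes where no sampled curve is active, while rare narrow bumps can make $K$ comparatively large there.

Fix $b\in C^\infty(\mathbb R)$ with compact support in $(0,1)$ and $\|b\|=1$. Given widths $w_j>0$ with $\sum_{j\ge1}w_j\le1$, let $u_j=\sum_{l<j}w_l$ and
\begin{align*}
f_j(t)=w_j^{-1/2}\,b\{(t-u_j)/w_j\}.
\end{align*}
These functions have unit norm and disjoint supports. Let $P(J=j)=2^{-j}$ for $j\ge1$, and let $\xi$ be independent of $J$ and uniform on $[-2,-1]\cup[1,2]$. Define
\begin{align*}
X=a_J\,\xi\,f_J,
\end{align*}
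with one of the following choices of widths and amplitudes:
\begin{itemize}
\item Case 1: $w_j=j4^{-j}$ and $a_j=2^{-j^2}$.
\item Case 2: $w_j=2^{-j/2}/(2j)$ and $a_j=1$.
\end{itemize}
In both cases $X$ has $C^\infty$ paths and mean zero, $\|X\|\le2$, and $P(X=\wt X)=0$. Its Karhunen--Lo\`eve eigenfunctions are the $f_j$.

\begin{proposition}\label{false}
In both cases $K$ is continuous. In Case 1, each derivative of $X$ is bounded by a deterministic constant, and yet
\begin{align*}
P\Big\{\|\wh K-K\|_\infty\ge\frac1{2\log_2N}\Big\}\to1.
\end{align*}
In Case 2, $ER^p<\infty$ for all $0<p<2$, and yet $N^{1/2}\|\wh K-K\|_\infty\to\infty$ in probability.
\end{proposition}

\section{Discussion}\label{discussion}

Dividing $X-\wt X$ by its norm removes the amplitude of the curves, so the $L^2$ rate needs no moments. The same division can turn a small smooth bump into a tall spike, so the uniform rate needs control of $S$ and not just of $X$. Given such control, both rates follow from one variance calculation.

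The condition $ER^2<\infty$ is optimal among conditions of the form $ER^p<\infty$. We do not claim that it is necessary for each individual distribution. As in the original theorem, the curves are fully observed; discretization and measurement error are not treated.

\appendix

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Use the orthonormal basis $e_1=1$, $e_k(t)=\sqrt2\cos\{(k-1)\pi t\}$ for $k\ge2$, and set
\begin{align*}
c_k=\langle S,e_k\rangle,\qquad \Delta_{kl}=\iint(\wh K-K)(s,t)\,e_k(s)e_l(t)\,ds\,dt.
\end{align*}
Then $\Delta_{kl}$ is an average of $\binom N2$ centered copies of $c_kc_l$, one for each pair $\{i,j\}$. Disjoint pairs give independent terms. Each pair meets $2N-3$ pairs, itself included, and each covariance is at most $E(c_k^2c_l^2)$. As $(2N-3)/\binom N2\le4/N$, we get $E\Delta_{kl}^2\le4E(c_k^2c_l^2)/N$. Multiplying by $(kl)^a$ and summing gives
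\begin{align}\label{key}
E\sum_{k,l}(kl)^a\Delta_{kl}^2\le\frac4N\,E\Big(\sum_kk^ac_k^2\Big)^2.
\end{align}
Since $\sum_kc_k^2\le1$, the choice $a=0$ and Parseval's identity prove (i).

For (ii), take $a=p/2\in(1,2]$. Integration by parts shows that the coefficient of $S'$ on $\sqrt2\sin\{(k-1)\pi t\}$ is $-\pi(k-1)c_k$. By Bessel's inequality,
$\sum_kk^2c_k^2\le\sum_k\{1+\pi^2(k-1)^2\}c_k^2\le R^2$.
H\"older's inequality with the weights $c_k^2$, whose total is at most one, then gives $\sum_kk^ac_k^2\le R^a$. So the right side of \eqref{key} is at most $4ER^p/N$.

Next, the fundamental theorem of calculus applied to $S^2$ gives
\begin{align}\label{envelope}
\|S\|_\infty^2\le\int S^2+2\int|SS'|\le3R,
\end{align}
so $K$ is continuous by dominated convergence. A continuous function with absolutely summable cosine coefficients equals its series everywhere. Since $|e_k(s)e_l(t)|\le2$, the Cauchy--Schwarz inequality yields
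\begin{align*}
\|\wh K-K\|_\infty^2\le4\Big(\sum_{k,l}|\Delta_{kl}|\Big)^2\le4\,\zeta(a)^2\sum_{k,l}(kl)^a\Delta_{kl}^2.
\end{align*}
Take expectations and apply \eqref{key}. Markov's inequality then gives \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{endpoint}]
We use two textbook inequalities.
\begin{itemize}
\item Symmetrization \citep[Lemmas 4.5 and 6.3]{ledoux}. If $Z_i$ are independent integrable elements of a separable Banach space, and $g_i$ are independent standard normal variables independent of them, then $E\|\sum_i(Z_i-EZ_i)\|\le\sqrt{2\pi}\,E\|\sum_ig_iZ_i\|$ in the norm of that space.
\item Sudakov--Fernique \citep[Theorem 2.2.3]{adler}. If $G$ and $H$ are centered Gaussian processes with continuous paths on a compact metric space, and $E(G_x-G_y)^2\le E(H_x-H_y)^2$ for all $x,y$, then $E\sup G\le E\sup H$.
\end{itemize}
By \eqref{envelope}, $S(s)S(t)$ is an integrable element of $C(\mathcal T^2)$, and $K$ is continuous. Let $n=\lfloor N/2\rfloor$ and, for $i\le n$, let $S_i=S_{2i-1,2i}$ with roughness $R_i$. These are independent copies of $S$. As observed by \citet{hoeffding63}, $\wh K$ is the average of $n^{-1}\sum_iS_i(s)S_i(t)$ over all permutations of the sample. The triangle inequality and symmetrization give
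\begin{align}\label{sym}
E\|\wh K-K\|_\infty\le\frac{\sqrt{2\pi}}n\,E\|G\|_\infty,\qquad G(s,t)=\sum_{i=1}^ng_iS_i(s)S_i(t).
\end{align}

Condition on the sample, and write $E_g$ for the remaining expectation. Put
\begin{align*}
V=\sum_iR_i^2,\qquad v(t)=\sum_i\|S_i\|_\infty^2\int_0^t|S_iS_i'|,
\end{align*}
so that $v(1)\le3V$ by \eqref{envelope}. For real $x,y$ we have $(x-y)^2\le2\big|x|x|-y|y|\big|$, as one checks separately for equal and opposite signs. Since $(S_i|S_i|)'=2|S_i|S_i'$, it follows that $\{S_i(t_1)-S_i(t_2)\}^2\le4\big|\int_{t_1}^{t_2}|S_iS_i'|\big|$. Hence
\begin{align*}
E_g\{G(s_1,t_1)-G(s_2,t_2)\}^2
&\le2\sum_i\|S_i\|_\infty^2\big[\{S_i(s_1)-S_i(s_2)\}^2+\{S_i(t_1)-S_i(t_2)\}^2\big]\\
&\le8|v(s_1)-v(s_2)|+8|v(t_1)-v(t_2)|.
\end{align*}
The last expression is the increment variance of $H(s,t)=\sqrt8\,\{B_1(v(s))+B_2(v(t))\}$, where $B_1,B_2$ are independent standard Brownian motions. Since $E\sup_{[0,u]}B_1=(2u/\pi)^{1/2}$, the Sudakov--Fernique inequality gives $E_g\sup G\le8\{v(1)/\pi\}^{1/2}\le8V^{1/2}$. Also $E_g|G(0,0)|\le3V^{1/2}$ by \eqref{envelope}. Because $\|G\|_\infty\le|G(0,0)|+\sup G+\sup(-G)$, we obtain $E_g\|G\|_\infty\le19V^{1/2}$. Insert this in \eqref{sym}, and use $EV^{1/2}\le(nER^2)^{1/2}$ and $n\ge N/3$.
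\end{proof}

\begin{proof}[Proof of Proposition \ref{sufficient}]
Part (a) holds because differentiation is a bounded operator on a finite-dimensional space. For the other parts we use the interpolation inequality \citep[Theorem 5.2]{adams}
\begin{align*}
\|g'\|\le C_m\big(\|g\|+\|g\|^{1-1/m}\|g^{(m)}\|^{1/m}\big),\qquad g\in C^m[0,1].
\end{align*}
It shows that $ER^p<\infty$ whenever $E\|S^{(m)}\|^{p/m}<\infty$.

For (b), let $D=X-\wt X$. By H\"older's inequality,
\begin{align*}
E\|S^{(4)}\|^{5/8}\le\big(E\|D^{(4)}\|^2\big)^{5/16}\big(E\|D\|^{-10/11}\big)^{11/16}.
\end{align*}
The first factor is finite by assumption. The second is finite because $\|D\|\ge|\langle D,f\rangle|$, the variable $\langle D,f\rangle$ has a bounded density, and $10/11<1$. (Negative moments are checked through projections in the same way by \citealp{boente}.)

For (c), let $\delta_h^m$ denote the $m$-th forward difference with step $h$, and fix $t<1$. For small $h>0$, the quantity $E\{\delta_h^mS(t)\}^2$ is obtained by applying $\delta_h^m$ to both arguments of $K$ at $(t,t)$. It is therefore at most $h^{2m}\|\partial_s^m\partial_t^mK\|_\infty$. Divide by $h^{2m}$, let $h\to0$ using Fatou's lemma, and integrate over $t$. This gives $E\|S^{(m)}\|^2\le\|\partial_s^m\partial_t^mK\|_\infty<\infty$.
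\end{proof}

\begin{proof}[Proof of Corollary \ref{eigen}]
Drop the index $k$ and the stars. Let $\varepsilon=\|\wh K-K\|_\infty$, and let $\gamma>0$ be the distance from $\lambda$ to the rest of the spectrum of $K$. The min--max principle gives $|\wh\lambda-\lambda|\le\varepsilon$, and so $\|(K-\lambda)\wh\psi\|\le2\varepsilon$. The component of $\wh\psi$ orthogonal to $\psi$ thus has norm at most $2\varepsilon/\gamma$. By the choice of sign, $\|\wh\psi-\psi\|\le2\sqrt2\,\varepsilon/\gamma$. The identity
\begin{align*}
\wh\lambda(\wh\psi-\psi)=(\wh K-K)\wh\psi+K(\wh\psi-\psi)+(\lambda-\wh\lambda)\psi
\end{align*}
and the bound $\|\psi\|_\infty\le\|K\|_\infty/\lambda$ now give
\begin{align*}
\wh\lambda\,\|\wh\psi-\psi\|_\infty\le\varepsilon\big(1+2\sqrt2\,\|K\|_\infty/\gamma+\|K\|_\infty/\lambda\big).
\end{align*}
The result follows since $\varepsilon=O_p(N^{-1/2})$ and $\wh\lambda\to\lambda>0$ in probability.
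\end{proof}

\begin{proof}[Proof of Proposition \ref{false}]
Write $\wt X=a_{\wt J}\,\wt\xi f_{\wt J}$. For $j\ne k$, the product $\langle S,f_j\rangle\langle S,f_k\rangle$ vanishes unless $\{J,\wt J\}=\{j,k\}$, and on that event it is odd in $\xi$. Hence
\begin{align*}
K(s,t)=\sum_j\kappa_jf_j(s)f_j(t),\qquad\kappa_j=E\langle S,f_j\rangle^2.
\end{align*}
The summands have disjoint supports. So if $\kappa_j/w_j\to0$, the series converges uniformly and $K$ is continuous.

Let $J_1,\ldots,J_N$ be the indices of the sampled curves and let $M=1+\max_iJ_i$. Every sampled curve vanishes on the support of $f_M$, and so does $\wh K(t,t)$. As $\|b\|_\infty\ge1$,
\begin{align}\label{lower}
\|\wh K-K\|_\infty\ge\kappa_M\|f_M\|_\infty^2\ge\kappa_M/w_M.
\end{align}
Moreover, $P(\max_iJ_i\le j)=(1-2^{-j})^N$, so that $M=\log_2N+O_p(1)$.

\emph{Case 1.} For each $m\ge0$,
\begin{align*}
\|X^{(m)}\|_\infty\le2\|b^{(m)}\|_\infty\sup_j2^{-j^2}4^{j(m+1/2)}<\infty.
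\end{align*}
If $J=\wt J=j$, then $S=\pm f_j$ almost surely, so $\kappa_j\ge4^{-j}$. In the other direction, the event $\min(J,\wt J)\ge j$ has probability $4^{1-j}$. Off that event, $\langle S,f_j\rangle^2\le4a_j^2/a_{j-1}^2=4^{2-2j}\le4^{1-j}$. Thus $\kappa_j\le8\cdot4^{-j}$, and
\begin{align*}
1/j\le\kappa_j/w_j\le8/j.
\end{align*}
So $K$ is continuous, and \eqref{lower} gives $\|\wh K-K\|_\infty\ge1/M$. Finally, $P(M\le2\log_2N)\to1$.

\emph{Case 2.} The function $S$ is a unit vector in the span of $f_J$ and $f_{\wt J}$. By disjointness of supports, $\|S'\|\le\|b'\|\max(w_J^{-1},w_{\wt J}^{-1})$. For $0<p<2$ this gives
\begin{align*}
E\|S'\|^p\le2\|b'\|^p\sum_j2^{-j}(2j)^p2^{jp/2}<\infty.
\end{align*}
Further, $\langle S,f_j\rangle^2\ge1/5$ almost surely on $\{J=j\}$, and it vanishes if $j\notin\{J,\wt J\}$. Hence $2^{-j}/5\le\kappa_j\le2^{1-j}$, and
\begin{align*}
\tfrac25\,j2^{-j/2}\le\kappa_j/w_j\le4j2^{-j/2}.
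\end{align*}
So $K$ is continuous, and \eqref{lower} gives
$N^{1/2}\|\wh K-K\|_\infty\ge\tfrac25\,M\,2^{(\log_2N-M)/2}$, which tends to infinity in probability.
\end{proof}

\end{document}
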